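# The exact range of the worst-case bias of the independence assumption for two ordinal variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two ordinal grades are formed by thresholding a latent pair with copula $C$, and the mean of a table of the grades is computed as though they were independent. Let $K(C)$ be the supremum of the error per unit of interaction of the table, over all thresholds and over tables of all sizes. Loginov proved that $\tau/4\le K\le\tau/2$, where $\tau$ is the total variation norm of the departure from independence, and asked when the lower bound is an equality. We show that the attainable pairs are exactly those with $0\le\tau\le2$ and $\tau/4\le K\le\tau/2-\tau^2/8$. More generally, we find the largest $K$ compatible with any prescribed distribution of the values of the copula density, and we construct copulas that attain it. This also gives the sharp bound in terms of mutual information. The equality $K=\tau/4$ is characterised by a coupling of the positive and negative parts of the departure from independence on the corners of a random rectangle. We construct this coupling for Gaussian copulas with correlation sufficiently close to $\pm1$ and for Clayton copulas with sufficiently large parameter, which determines $K$ exactly in these cases.

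**Keywords:** copula, ordinal data, total variation, exact region, Gini index, coupling

**Classification:** 62H05, 60E15, 62H20

## 1. INTRODUCTION

Let $(U,V)$ have uniform marginals and copula $C$, and let grades $X\in[r]$ and $Y\in[r']$ record the positions of $U$ and $V$ among given thresholds. If the mean of a table $g:[r]\times[r']\to\mathbb R$ is computed under the independence copula $\Pi$, the bias is $\mathbb E_Cg(X,Y)-\mathbb E_\Pi g(X,Y)$. Loginov [6] introduced the supremum $S_C(g)$ of its absolute value over all thresholds, and compared it with the interaction index
$$\rho(g)=\max_{i,i',j,j'}|g(i,j)+g(i',j')-g(i,j')-g(i',j)|.$$
The best constant in the inequality $S_C(g)\le K\rho(g)$ is
$$K(C)=\sup\{S_C(g)/\rho(g):\ r,r'\ge2,\ \rho(g)>0\}.$$

Write $\mu_C$ for the law of $(U,V)$ and $\tau(C)=\|\mu_C-\mu_\Pi\|\in[0,2]$ for the total variation norm. By [6, Theorem 3.2],
$$\tau(C)/4\le K(C)\le\tau(C)/2,\tag{1}$$
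and neither numerical factor can be changed.

Two questions remain. The examples in [6] that approach the factor $1/2$ have $\tau\to0$, so they do not give the best bound at a fixed strength of dependence. Equality on the left is proved there for copulas $uv+\theta A(u)B(v)$, and the description of all cases of equality is posed as an open problem.

**Results.** We answer the first question completely. The set of pairs $(\tau(C),K(C))$ is
$$\Bigl\{(t,k):\ 0\le t\le2,\quad \frac t4\le k\le\frac t2-\frac{t^2}8\Bigr\}\tag{2}$$
(Theorem 3.2). This follows from Theorem 3.1, which gives the maximum of $K$ when the whole distribution of the values of the density is prescribed. For absolutely continuous copulas the maximum is half the Gini index of that distribution. The extremal copulas are explicit and exchangeable, and their worst case is approached by the sum-score tables $\mathbf 1\{i+j>m\}$ on $m\to\infty$ grades. Sharp bounds in terms of other divergences follow (Corollary 3.3).

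For the second question, duality gives a necessary and sufficient condition: the existence of a random rectangle whose corners carry the positive and negative parts of $\mu_C-\mu_\Pi$ alternately (Theorem 2.1). The difficulty is to construct one. We do so for a class of conditionally independent models (Theorem 4.2) and deduce that
$$K(C)=\tau(C)/4$$
for Gaussian copulas with correlation $\lambda$ close enough to $\pm1$ and for Clayton copulas with large enough parameter (Theorem 5.1). This is an exact identity on an interval of parameters, whose end point we do not compute. For these copulas the upper bound in (1) is twice the true value. The identity fails for small nonzero $\lambda$, as was announced without proof in [6]; we include a proof (Example 6.1). Finally, total positivity does not improve the factor $1/2$ in (1) (Example 6.2).

**Relation to earlier work.** The companion paper [7] gives a Gaussian bound for known marginals. We know of no earlier improvement of (1).

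Several of our tools come from elsewhere. Theorem 2.1 is a duality of Kantorovich–Rubinstein type. Its discrete relatives are the interchange distance between zero–one matrices [9] and decompositions of bipartite digraphs into directed 4-cycles [4]. Dependence measures that compare pairs of conditional laws are studied in [2]. Our extremal copulas are periodic copulas [1], with a singular part allowed. The quadratic term in (2) and its cyclic extremal example resemble the bound of [5] for feedback arc sets of Eulerian digraphs. In Section 4 we repair an approximate decomposition by signed corrections, an idea familiar from fractional clique decompositions [3].

## 2. THE DUAL PROBLEM AND THE CASE OF EQUALITY

Put $\nu=\mu_C-\mu_\Pi$. Its positive and negative parts $\nu_\pm$ both have mass $\beta=\tau(C)/2$. For a bounded Borel function $g$ on $[0,1]^2$ let
$$\Delta g(u,v,u',v')=g(u,v)+g(u',v')-g(u,v')-g(u',v),\qquad \rho(g)=\sup\Delta g=\sup|\Delta g|.$$
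A table together with its thresholds is a step function on a rectangular grid. Hence
$$K(C)=\sup\Bigl\{\int g\,d\nu:\ g\text{ a step function},\ \rho(g)\le1\Bigr\}.$$

If the sections $\{v:(u,v)\in G\}$ of a set $G$ are totally ordered by inclusion, then $\rho(\mathbf 1_G)\le1$. Indeed, the difference of two rows takes values in $\{0,1\}$ or in $\{-1,0\}$. We then say that $\mathbf 1_G$ has *nested rows*.

For a finite positive measure $\omega$ on $[0,1]^4$, define the signed measure $\partial\omega$ on $[0,1]^2$ by $\int g\,d(\partial\omega)=\int\Delta g\,d\omega$. For $C\ne\Pi$, an *alternating rectangle* is a random vector $(U_1,V_1,U_2,V_2)$ such that $(U_1,V_1)$ and $(U_2,V_2)$ have law $\nu_+/\beta$, while $(U_1,V_2)$ and $(U_2,V_1)$ have law $\nu_-/\beta$.

**Theorem 2.1.** *For every copula,*
$$K(C)=\min\{\|\omega\|:\ \omega\ge0,\ \partial\omega=\nu\}.$$
*In particular, $\int g\,d\nu\le K(C)\rho(g)$ for every bounded Borel $g$. A copula $C\ne\Pi$ satisfies $K(C)=\tau(C)/4$ if and only if it has an alternating rectangle.*

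*Proof.* *Duality.* If $\partial\omega=\nu$, then $\int g\,d\nu\le\rho(g)\|\omega\|$, so $K(C)\le\|\omega\|$. The choice $\omega=\frac12\mu_C\otimes\mu_C$ shows that $K(C)$ is finite.

Let $Q$ be the matrix of $\nu$-masses of the cells of the uniform $n\times n$ grid. The linear program $\max\{\sum g_{ij}Q_{ij}:\Delta g\le1\}$ is feasible and has value at most $K(C)$. Its dual represents $Q$ as a nonnegative combination of matrices $(e_i-e_{i'})(e_j-e_{j'})^\top$ with total weight at most $K(C)$. Placing these weights at the cell centres gives measures $\omega_n$ such that $\|\omega_n\|\le K(C)$ and $\partial\omega_n\to\nu$ weakly. Any weak limit point $\omega$ satisfies $\partial\omega=\nu$ and $\|\omega\|\le K(C)$.

*Equality.* We may symmetrise an optimal $\omega$ under the exchange of $(u,v)$ and $(u',v')$, which preserves $\Delta g$. In terms of its bivariate marginals we then have $\nu=2\omega_{uv}-2\omega_{uv'}$, and each term has mass $2K(C)$. By minimality of the Jordan decomposition, $2K(C)\ge\beta$. If equality holds, the two terms are $\nu_+$ and $\nu_-$, so $\omega/K(C)$ is the law of an alternating rectangle. Conversely, $\beta/2$ times the law of an alternating rectangle is an admissible $\omega$. ∎

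A sufficient condition of this kind, imposed on every finite grid, is noted in [6]. The condition in Theorem 2.1 is imposed on $\nu$ itself.

## 3. THE SHARP BOUND AND THE EXACT REGION

Let $c$ be the density of the absolutely continuous part of $\mu_C$. Let $W$ be the value of $c$ at a uniform random point of the square, and let $W'$ be an independent copy of $W$. Then $\mathbb EW\le1$ and $\mathbb E\min(W,1)=1-\beta$. Put
$$\Gamma(C)=1-\mathbb E\min(W,W').$$
If $C$ is absolutely continuous, then $\Gamma(C)=\frac12\mathbb E|W-W'|$ is the Gini index of $W$.

We write $P_u$ for the conditional law of $V$ given $U=u$, and $d_{\rm TV}(P,P')=\frac12\|P-P'\|$.

**Theorem 3.1.** *For every copula,*
$$K(C)\le\frac12\int_0^1\!\!\int_0^1d_{\rm TV}(P_u,P_{u'})\,du\,du'\le\frac12\Gamma(C).\tag{3}$$
*Every probability law on $[0,\infty)$ with mean at most one is the law of $W$ for an exchangeable copula with $K(C)=\Gamma(C)/2$. For this copula and uniform marginals on $m\ge2$ grades, the table $g_m(i,j)=\mathbf 1\{i+j>m\}$ has $\rho(g_m)=1$ and bias at least $\Gamma(C)/2-1/(2m)$.*

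*Proof.* *Upper bound.* The mixture $\int P_u\,du$ is uniform. Expanding the product below therefore gives
$$\int g\,d\nu=\frac12\iint\Bigl[\int\bigl(g(u,v)-g(u',v)\bigr)(P_u-P_{u'})(dv)\Bigr]du\,du'.$$
The function $g(u,\cdot)-g(u',\cdot)$ has oscillation at most $\rho(g)$. Thus the bracket is at most $\rho(g)\,d_{\rm TV}(P_u,P_{u'})$, which proves the first inequality.

For almost every $u$ we have $P_u(dv)\ge c(u,v)\,dv$. Hence, for almost all $u,u'$,
$$d_{\rm TV}(P_u,P_{u'})\le1-\int\min\{c(u,v),c(u',v)\}\,dv.$$
Let $\ell_t(v)$ be the Lebesgue measure of $\{u:c(u,v)>t\}$. By the Cauchy–Schwarz inequality,
$$\iiint\min\{c(u,v),c(u',v)\}\,du\,du'\,dv=\int_0^\infty\!\!\int_0^1\ell_t(v)^2\,dv\,dt\ge\int_0^\infty\mathbb P(W>t)^2\,dt.$$
The last integral equals $\mathbb E\min(W,W')$, and (3) follows.

*The extremal copula.* Choose a nonincreasing function $w$ on $(0,1)$ that has the prescribed law under Lebesgue measure. Let $D$ have density $w$ on $(0,1)$ and an atom of mass $1-\int w$ at zero. Take $U$ uniform and independent of $D$, and put
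$$V=D-U\pmod 1.\tag{4}$$
Then $V$ is uniform and independent of $D$, and $U=D-V\pmod1$. So $(U,V)$ is exchangeable. Its absolutely continuous part has density $w(u+v\bmod1)$, and $W$ has the prescribed law.

For independent uniform $T,T'$,
$$\mathbb E\min(W,W')=\mathbb E\,w(\max(T,T'))=2\int_0^1tw(t)\,dt=2\,\mathbb ED.\tag{5}$$
Also $U+V\ge1$ exactly when $U>D$, an event of probability $1-\mathbb ED$.

*The table.* Put $X=\lceil mU\rceil$ and $Y=\lceil mV\rceil$. Almost surely $X+Y>m(U+V)$, so $\mathbb E_Cg_m\ge1-\mathbb ED$. On the other hand, $\mathbb E_\Pi g_m=(m+1)/(2m)$. By (5), the bias is at least $\Gamma(C)/2-1/(2m)$. The table has nested rows and its four corners have contrast $-1$, so $\rho(g_m)=1$. Letting $m\to\infty$ gives equality in (3). ∎

**Theorem 3.2.** *The set of pairs $(\tau(C),K(C))$ is the region (2). Every point of it is attained by an exchangeable copula.*

*Proof.* Since $\min(W,W')\ge\min(W,1)\min(W',1)$, Theorem 3.1 gives
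$$K(C)\le\frac{1-(1-\beta)^2}2=\frac{\tau(C)}2-\frac{\tau(C)^2}8.$$
The lower bound is that of (1), and it was also obtained in the proof of Theorem 2.1.

For $0\le\beta<1$ and $a\in[1-\beta,1]$, use (4) with $w=\frac{1-\beta}a\mathbf 1_{(0,a)}$. As $w\le1$, we have $\mathbb E\min(W,1)=1-\beta$, so $\tau(C)=2\beta$. By Theorem 3.1 and (5),
$$K(C)=\frac{1-(1-\beta)a}2.$$
As $a$ varies, this takes every value from $\beta/2$ to $\beta-\beta^2/2$. The choice $w=0$ gives the remaining point $(2,\frac12)$. ∎

The upper bound cannot be lowered for absolutely continuous copulas either. When $a=1-\beta>0$, spread the atom of $D$ uniformly over $(0,\epsilon)$ with $\epsilon<a$. This leaves $\tau$ unchanged and lowers $K$ by only $\beta\epsilon/2$.

**Corollary 3.3.** *Let $C$ be absolutely continuous, and put $I=\iint c\ln c$ and $\chi^2=\iint(c-1)^2$. Then*
$$K(C)\le\inf_{b>0}\frac1b\Bigl(I+\ln\frac{\sinh(b/2)}{b/2}\Bigr),\qquad K(C)\le\sqrt{\chi^2/12}.$$
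*The first bound is attained for every finite value of $I$. The second is attained for every $\chi^2\le1/3$.*

*Proof.* Let $w$ be the nonincreasing rearrangement of $c$. By (3) and (5),
$$K(C)\le\int_0^1\bigl(\tfrac12-t\bigr)w(t)\,dt,$$
with equality for the copula (4). The Gibbs variational inequality bounds $b$ times this integral by $I+\ln\int_0^1e^{b(1/2-t)}dt$, with equality for $w\propto e^{-bt}$. These densities, together with $w=1$, realise every finite $I$.

For the second bound, replace $w$ by $w-1$ in the integral and apply the Cauchy–Schwarz inequality. Equality holds for $w=1+b(\frac12-t)$ with $0\le b\le2$. ∎

**Corollary 3.4.** *Every singular copula has $K(C)=\tau(C)/4=1/2$. A law of $W$ with mean one forces $K(C)=\tau(C)/4$ if and only if it is supported on at most two points.*

*Proof.* The first statement is the case $\tau=2$ of Theorem 3.2. In the second, $\tau=\mathbb E|W-1|$, and the largest possible $K$ is $\frac14\mathbb E|W-W'|$. By Jensen's inequality, $\mathbb E|x-W'|\ge|x-1|$, with equality exactly when $W'\le x$ almost surely or $W'\ge x$ almost surely. This holds for almost every value $x$ of $W$ if and only if $W$ takes at most two values. ∎

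## 4. A CONSTRUCTION OF ALTERNATING RECTANGLES

By Corollary 3.4, the distribution of a nonconstant continuous density never suffices to prove $K=\tau/4$. We now use the position of the mass as well. In this section all sets and functions are Borel, and relations between densities hold almost everywhere.

Let $C$ have a symmetric density $c$, and let $q_\pm$ be the positive and negative parts of $c-1$. Consider an auxiliary variable with law $\sigma$, jointly distributed with a uniform variable $U$. Given its value $z$, let $U$ have a density $p_z$ that vanishes outside a set $I_z$. Thus $\int p_z(a)\,\sigma(dz)=1$. Define
$$k(a,a')=\int p_z(a)p_z(a')\,\sigma(dz),$$
$$f_t(a)=\int q_-(a,b)p_t(b)\,db,\qquad F(z,t)=\int f_t(a)p_z(a)\,da.$$
Then $k$ is a copula density, $F$ is symmetric, and $f_t$ and $F$ take values in $[0,1]$.

**Lemma 4.1.** *Let $\delta=10^{-3}$, and suppose that*

1. *$c(a,b)\le\frac12$ whenever $|a-b|\ge\frac1{12}$, and each $I_z$ has diameter at most $\frac1{12}$;*
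2. *$q_+\ge(1-\delta)k$;*
3. *$\displaystyle\int_{\{t:F(z,t)>0\}}\frac{f_t(a)^2}{F(z,t)}\,\sigma(dt)\le1+\delta$ for all $z$ and all $a\in I_z$.*

*Then $C$ has an alternating rectangle.*

*Proof.* We construct a nonnegative function $\Omega(a,a',b,b')$ whose $(a,a')$ and $(b,b')$ marginals are $q_+$, and whose $(a,b)$ and $(a',b')$ marginals are $q_-$. Since $q_\pm$ are symmetric, $(a,a',b',b)$ is then an alternating rectangle under the density $\Omega/\beta$.

*Matching the negative part.* Put
$$\Omega_0=q_-(a,b)\,q_-(a',b')\iint_{\{F>0\}}\frac{p_z(a)p_z(a')p_t(b)p_t(b')}{F(z,t)}\,\sigma(dz)\,\sigma(dt).$$
The nonnegative function $q_-(a,b)\iint_{\{F=0\}}p_z(a)p_t(b)\,\sigma(dz)\sigma(dt)$ has integral zero, so it vanishes. It follows that the $(a,b)$ and $(a',b')$ marginals of $\Omega_0$ are $q_-$. Together with $F\le1$ and condition 1, it also follows that
$$\Omega_0\ge\tfrac14k(a,a')k(b,b')\quad\text{when }|a-b|\ge\tfrac1{12}\text{ and }|a'-b'|\ge\tfrac1{12}.\tag{6}$$

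The $(a,a')$ and $(b,b')$ marginals are both the symmetric function
$$k_0(a,a')=\iint_{\{F>0\}}p_z(a)p_z(a')\frac{f_t(a)f_t(a')}{F(z,t)}\,\sigma(dz)\,\sigma(dt).$$
Condition 3 and the Cauchy–Schwarz inequality give $k_0\le(1+\delta)k$.

The error $e=q_+-k_0$ is therefore symmetric, satisfies $e\ge-2\delta k$, and vanishes for $|a-a'|>\frac1{12}$. It has zero marginals, because $k_0$, $q_-$ and $q_+$ have the same marginals.

*Splitting the error.* Let
$$\psi(a)=\int e(a,a')\mathbf 1\{a+a'<1\}\,da',\qquad\bar\psi(z)=\int\psi(a)p_z(a)\,da.$$
The positive and negative parts of $e(a,\cdot)$ have equal integrals, which are at most $2\delta$. Hence $|\psi|\le2\delta$. If $|a-\frac12|>\frac1{24}$, the indicator is constant where $e(a,\cdot)\ne0$, and so $\psi(a)=0$. Define
$$h(a,a')=\int p_z(a)p_z(a')\bigl[\psi(a)+\psi(a')-\bar\psi(z)\bigr]\sigma(dz).$$
This function is symmetric, has marginal $\psi$, and satisfies $|h|\le6\delta k$. Only those $z$ for which $I_z$ meets $\{\psi\ne0\}$ contribute, so $h$ vanishes outside $[\frac38,\frac58]^2$.

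Now put
$$e_1=e\,\mathbf 1\{a+a'<1\}-h,\qquad e_2=e\,\mathbf 1\{a+a'\ge1\}+h.$$
Then $e_1+e_2=e$, each $e_i$ has zero marginals, and $e_i\ge-8\delta k$. Moreover $e_1$ vanishes outside $[0,\frac58]^2$, and $e_2$ vanishes outside $[\frac38,1]^2$.

*Correcting the positive part.* Let $r_1$ and $r_2$ be the restrictions of $k$ to $[\frac34,1]^2$ and $[0,\frac14]^2$, normalised to have integral one. The density $k$ has uniform marginals and vanishes for $|a-a'|>\frac1{12}$. Each of these squares thus has $k$-mass at least $\frac14-\frac1{12}=\frac16$, and $r_i\le6k$. Set
$$\Omega=\Omega_0+\sum_{i=1}^2\bigl[e_i(a,a')r_i(b,b')+r_i(a,a')e_i(b,b')\bigr].$$
Since the $e_i$ have zero marginals, the four added terms leave the $(a,b)$ and $(a',b')$ marginals unchanged. They add $e$ to the $(a,a')$ and $(b,b')$ marginals, which become $q_+$.

Each added term is at least $-48\delta\,k(a,a')k(b,b')$, and it vanishes unless $|a-b|\ge\frac18$ and $|a'-b'|\ge\frac18$. As $192\delta<\frac14$, inequality (6) gives $\Omega\ge0$. ∎

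We obtain the auxiliary variable by truncating a latent factor. Suppose that $U,V$ are conditionally independent given a real variable $Z$, with a common conditional density $p^0_z$. Let $u\mapsto x(u)$ be a diffeomorphism of $(0,1)$ onto an open interval. From now on $X$ denotes $x(U)$, and $c(x,y)$ denotes the value of the copula density at the point with coordinates $x=x(u)$, $y=x(v)$. We assume that $c$ is positive and continuously differentiable.

**Theorem 4.2.** *In this setting let $\eta=10^{-4}$, and let $I_z$ be intervals on the $x$-scale, possibly empty. Put*
$$T_z=\{t:\ c>\eta\text{ somewhere on }I_z\times I_t\}.$$
*Suppose that the following conditions hold, where $z$ ranges over the values with $I_z\ne\emptyset$.*

**(a)** *$\mathbb P(X\in I_Z\mid X)\ge1-\eta$ and $\mathbb P(X\in I_z\mid Z=z)\ge1-\eta$.*

**(b)** *$c\ge1/\eta$ on $I_z\times I_z$, and $c\le\eta$ whenever $|u-v|\ge\frac1{12}$.*

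**(c)** *There are numbers $L_z\ge1/|I_z|$ and $d_z>0$ such that $|\partial_x\ln c|\le L_z$ on $I_z\times I_t$ for all $t\in T_z$, the Lebesgue density of $X$ given $Z=z$ is at least $d_z$ on $I_z$, and*
$$L_z\,\mathbb P(Z\in T_z)\le\eta\,d_z.$$

*Then $K(C)=\tau(C)/4$.*

*Proof.* *Truncation.* We identify each $I_z$ with its preimage on the $u$-scale. Let $\pi_1(X)=\mathbb P(X\in I_Z\mid X)$, and reweight the law of $(X,Z)$ by $\mathbf 1\{X\in I_Z\}/\pi_1(X)$. The law of $X$ does not change.

The new law $\sigma$ of $Z$ has a density $\pi_2$ with respect to the old one. It vanishes where $I_z$ is empty, and we discard those values. Elsewhere $1-\eta\le\pi_2\le(1-\eta)^{-1}$ by (a). The new conditional densities are
$$p_z=\frac{p_z^0\,\mathbf 1_{I_z}}{\pi_1\,\pi_2(z)}.$$
Consequently $p_z\ge(1-\eta)p^0_z$ on $I_z$, and $k\le(1-\eta)^{-3}c$.

*Conditions 1 and 2.* Condition 1 of Lemma 4.1 follows from (b). Where $k>0$ we have $c\ge1/\eta$, so $q_+\ge(1-\eta)c\ge(1-\eta)^4k$. This gives condition 2.

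*Condition 3.* Fix $x\in I_z$. For $t\notin T_z$ we have $F(z,t)\ge1-\eta$ and $f_t(x)\le1$.

For $t\in T_z$ the function $f_t$ is $L_z$-Lipschitz on $I_z$, because $\max(1-c,0)$ is a $1$-Lipschitz function of $\ln c$. Since $f_t(x)/(2L_z)\le|I_z|/2$, there is a subinterval of $I_z$ of length $f_t(x)/(2L_z)$ with end point $x$. On this subinterval $f_t\ge f_t(x)/2$. Hence
$$F(z,t)\ge(1-\eta)\,d_z\,\frac{f_t(x)^2}{4L_z}.$$
The integral in condition 3 is therefore at most
$$\frac1{1-\eta}+\frac{4L_z\,\mathbb P(Z\in T_z)}{(1-\eta)^2d_z}\le\frac1{1-\eta}+\frac{4\eta}{(1-\eta)^2}<1+\delta.$$
Lemma 4.1 and Theorem 2.1 complete the proof. ∎

## 5. THE GAUSSIAN AND CLAYTON COPULAS

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. On the scale $x=\Phi^{-1}(u)$, the density of the Gaussian copula $C^{\rm Ga}_\lambda$ satisfies
$$\ln c(x,y)=\ell+\frac{\lambda(x+y)^2}{4(1+\lambda)}-\frac{\lambda(x-y)^2}{4(1-\lambda)},\qquad\ell=-\tfrac12\ln(1-\lambda^2).\tag{7}$$
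The Clayton copula is $C^{\rm Cl}_\theta(u,v)=(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}$ for $\theta>0$.

**Theorem 5.1.** *There are $\lambda_0<1$ and $\theta_0<\infty$ such that $K(C)=\tau(C)/4$ for $C=C^{\rm Ga}_\lambda$ with $\lambda_0\le|\lambda|<1$, and for $C=C^{\rm Cl}_\theta$ with $\theta\ge\theta_0$.*

*Proof.* We verify the conditions of Theorem 4.2.

*The Gaussian model.* Reflecting one coordinate preserves $K$ and $\tau$, so we may assume $\lambda=1-s^2>0$ with $s>0$. Take
$$X=\sqrt\lambda\,Z+s\zeta,$$
where $Z,\zeta$ are independent standard normal variables. Two conditionally independent copies of $X$ have correlation $\lambda$. Fix $A\ge1$ with $\mathbb P(|\zeta|>A/2)\le\eta$, and put
$$R(z)=A+|z|/10,\qquad I_z=\{x:|x-\sqrt\lambda\,z|\le sR(z)\}.$$
Below, $M$ denotes constants that depend only on $A$, and $s$ is sufficiently small, independently of $z$. Note that $\ell\sim\ln(1/s)$ as $s\to0$.

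*Condition (a).* The second inequality is immediate. For the first, $\xi=\sqrt\lambda\,\zeta-sZ$ is standard normal and independent of $X$. If $|\xi|\le A/2$, then $|\zeta|\le(A/2+s|Z|)/\sqrt\lambda\le R(Z)$, so $X\in I_Z$.

*Condition (b).* For $x,y\in I_z$ we have $|x-y|\le2sR(z)$ and $|x+y|\ge\frac32|z|-1$. The latter gives $(x+y)^2\ge z^2-1$. Since $R(z)^2\le2A^2+z^2/50$, formula (7) yields
$$\ln c(x,y)\ge\ell+\frac{z^2-1}{12}-R(z)^2\ge\ell-1-2A^2.$$
This exceeds $\ln(1/\eta)$ for small $s$.

Next, if $c(x,y)>\eta$, then (7) gives $(x-y)^2\le s^2\bigl[8\ell+8\ln(1/\eta)+(x+y)^2\bigr]$. Hence
$$c(x,y)>\eta\quad\Longrightarrow\quad|x-y|\le s(\ell+|x+y|).\tag{8}$$
For $t$ between $x$ and $y$ we have $|x+y|\le2|t|+|x-y|$, so (8) implies $|x-y|\le2s(\ell+2|t|)$. By the mean value theorem,
$$|\Phi(x)-\Phi(y)|\le2s\sup_t(\ell+2|t|)\varphi(t)\le Ms\ell<\tfrac1{12}.$$

*Condition (c).* Put $N=\ell+|z|$ and let $t\in T_z$. Applying (8) at a point of $I_z\times I_t$ where $c>\eta$ gives $|z-t|\le Ms(\ell+|z|+|t|)$. As $|t|\le|z|+|z-t|$, it follows that
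$$|z-t|\le MsN.\tag{9}$$
Throughout $I_z\times I_t$ we then have $|x-y|\le MsN$ and $|x+y|\le MN$. By (7), we may take $L_z=MN/s$, which is at least $1/|I_z|$. We may also take
$$d_z=\frac{\varphi(R(z))}s\ge\frac{e^{-z^2/100}}{Ms}.$$

By (9), $T_z$ lies in an interval of length $MsN$. On that interval $|t|\ge0.9|z|-1$, and therefore $t^2\ge0.4z^2-1$. Thus $\mathbb P(Z\in T_z)\le MsNe^{-z^2/5}$, and
$$\frac{L_z\,\mathbb P(Z\in T_z)}{d_z}\le Ms(\ell+|z|)^2e^{-z^2/6}\le Ms\ell^2.$$
This tends to zero, which proves the Gaussian case.

*The Clayton model.* Let $\alpha=1/\theta\le1$. We use the gamma frailty representation [8]. Let $Z$ be gamma with shape $\alpha$ and scale one, let $E$ be an independent standard exponential variable, and put
$$X=\ln(1+E/Z),\qquad U=e^{-\alpha X}.$$
Two conditionally independent copies of $U$ have the Clayton copula. On the $x$-scale its density is
$$c(x,y)=(1+\theta)\,e^{(1+\alpha)(x+y)}(e^x+e^y-1)^{-2-\alpha},\qquad x,y>0.$$
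It follows that $|\partial_x\ln c|\le2$ and
$$\frac18\le\frac{c(x,y)}{(1+\theta)\,e^{\alpha\min(x,y)-|x-y|}}\le1.\tag{10}$$

Fix $A\ge2$ such that every unit-scale gamma law with shape in $[1,2]$ gives mass at least $1-\eta$ to $[1/A,A]$. Put
$$I_z=\{x>0:\ 1/A\le ze^x\le z+A\}\quad\text{for }z\le A,$$
and $I_z=\emptyset$ otherwise. Every nonempty $I_z$ has length between $\ln2$ and $\ln(2A^2)$.

*Condition (a).* The variable $Ze^X=Z+E$ is gamma with shape $1+\alpha$ and is independent of $X$. If it lies in $[1/A,A]$, then $X\in I_Z$. Given $Z=z\le A$, the event $E\in[1/A,A]$ implies $X\in I_z$.

*Condition (b).* By (10), $c\ge\theta/(16A^2)$ on $I_z\times I_z$. If $c(x,y)>\eta$ and $x\ge y$, then $x-y\le\ln((1+\theta)/\eta)+\alpha y$. Consequently
$$|u-v|\le\alpha e^{-\alpha y}(x-y)\le\epsilon_\theta:=\frac{1+\ln((1+\theta)/\eta)}\theta.$$
Since $\epsilon_\theta\to0$, condition (b) holds for large $\theta$.

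*Condition (c).* Take $L_z=2$. The conditional density of $X$ is $ze^x\exp(z-ze^x)$, so we may take $d_z=e^{-A}/A$.

On the $u$-scale each $I_t$ has length at most $\epsilon_\theta$, by the previous step. For $t\in T_z$ its distance from $I_z$ is also at most $\epsilon_\theta$. All the intervals $I_t$ with $t\in T_z$ therefore lie in one interval of length $5\epsilon_\theta$. Since $U$ is uniform, (a) gives $(1-\eta)\mathbb P(Z\in T_z)\le5\epsilon_\theta$. Thus (c) holds for large $\theta$. ∎

## 6. EXAMPLES

The first example shows that the restriction on $\lambda$ in Theorem 5.1 cannot be removed. Its conclusion is the statement announced in [6, Section 3].

**Example 6.1 (Weak Gaussian dependence).** We have $K(C^{\rm Ga}_\lambda)>\tau(C^{\rm Ga}_\lambda)/4$ for all sufficiently small $|\lambda|>0$.

Take $0<\lambda\le\frac14$ and work on the normal scale. Let $H_+=\{x>0,\,y>0\}$, $H_-=\{x>0>y\}$ and
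$$G=H_+\cup\{xy<0,\ c(x,y)>1\}.$$
Where $xy<0$, the density decreases in $|y|$. The sections of $G$ thus have the form $(0,a)$ for $x\le0$ and $(-a,0)\cup(0,\infty)$ for $x>0$, with $a=a(x)\ge0$. So $\mathbf 1_G$ has nested rows.

Central symmetry gives $\nu(G)=\nu(H_+)+2\nu_+(H_-)$ and $\tau/4=\nu_+(H_+)+\nu_+(H_-)$. By Theorem 2.1,
$$K-\tau/4\ge\nu_+(H_-)-\nu_-(H_+).$$

In polar coordinates $(r,\vartheta)$ on $H_+$, formula (7) gives $1-c\le-\ln c\le\lambda r^2\max(\lambda-\sin2\vartheta,0)$. Hence $\nu_-(H_+)=O(\lambda^3)$.

On the part of $H_-$ where $|x|,|y|\le\frac12$ and $|xy|\le\lambda/8$, we have
$$c-1\ge\ln c\ge\frac{\lambda^2}2-\frac{3\lambda^2}{8(1-\lambda^2)}\ge\frac{\lambda^2}{10}.$$
This set has area at least $(\lambda/8)\ln(2/\lambda)$, and $\varphi(x)\varphi(y)$ is bounded below on it. Thus $\nu_+(H_-)/\lambda^3\to\infty$, which proves the claim.

Gaussian copulas with $\lambda>0$ and Clayton copulas have densities that are totally positive of order two (TP₂). This property alone does not improve the factor $1/2$ in (1).

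**Example 6.2 (Totally positive copulas).** The supremum of $K(C)/\tau(C)$ over copulas $C\ne\Pi$ with TP₂ density is $1/2$.

We adapt the cyclic example of [6]. Use grades $-n,\dots,n$, and list the $m=2n$ nonzero grades as $i_1,\dots,i_m$ with alternating signs. Let $Q^0$ have entry $1$ at $(i_k,i_k)$, entry $-1$ at $(i_k,i_{k+1})$ with $i_{m+1}=i_1$, and zeros elsewhere. Its row and column sums vanish, and $ij\,Q^0_{ij}\ge0$.

Let $g(i_k,i_l)=\mathbf 1\{l\le k\}$, extended by zero to grade $0$. This table has nested rows, and $\sum g_{ij}Q^0_{ij}=m-1$, whereas $\sum|Q^0_{ij}|=2m$.

Give the grades probabilities $p_i\propto\epsilon^{|i|}$. For $i>0$ let $\alpha_i=p(\,\cdot\mid\text{grade}\ge i)-p$, and for $i<0$ let $\alpha_i=p(\,\cdot\mid\text{grade}\le i)-p$. Each $\alpha_i$ has sum zero, and $\alpha_i\to e_i-e_0$ as $\epsilon\to0$. Therefore
$$Q^\epsilon=\sum_{i,j\ne0}\bigl(Q^0_{ij}+\epsilon\operatorname{sgn}(ij)\bigr)\alpha_i\alpha_j^\top$$
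has zero row and column sums and tends to $Q^0$.

The sequence $\alpha_i/p$ has a single jump, of sign $\operatorname{sgn}i$, and each pair of adjacent grades carries exactly one of these jumps. Hence all adjacent mixed differences of $Q^\epsilon_{kl}/(p_kp_l)$ are strictly positive. For small $\theta>0$, the matrix
$$1+\theta\,\frac{Q^\epsilon_{kl}}{p_kp_l}$$
has positive entries and positive adjacent $2\times2$ minors. It is therefore a TP₂ copula density on the grid with widths $p_i$. For this copula,
$$\frac K\tau\ge\frac{\sum g_{ij}Q^\epsilon_{ij}}{\sum|Q^\epsilon_{ij}|}\longrightarrow\frac{m-1}{2m}\qquad(\epsilon\to0).$$
Letting $n\to\infty$ proves the claim.

## 7. DISCUSSION

**Intermediate Gaussian dependence.** On the normal scale the conditional laws are $N(\lambda x,1-\lambda^2)$. Their mean total variation distance is $\mathbb P\bigl(|Z|\le|\lambda Z'|/\sqrt{2(1-\lambda^2)}\bigr)$, where $Z,Z'$ are independent standard normal variables. The first inequality in (3) therefore gives
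$$K(C^{\rm Ga}_\lambda)\le\frac1\pi\arctan\frac{|\lambda|}{\sqrt{2(1-\lambda^2)}},\qquad|\lambda|<1.$$
This is at most twice the two-point lower bound $\arcsin|\lambda|/(2\pi)$ of [6]. At $|\lambda|=0.6$ and $0.9$ the ratio is about $1.52$ and $1.73$. The best ratios reported in [6] at these values, among bounds that depend on the table only through $\rho$, are $1.77$ and $2.89$.

**The Gaussian transition.** The equality $K=\tau/4$ fails for small positive $\lambda$ and holds near $\lambda=1$. We have not shown that a single critical value separates the two cases.

**A fixed number of grades.** Our sharpness statements allow the number of grades to grow. If the shorter scale has $m$ grades, [6] bounds $S_C(g)/\rho(g)$ by $(m-1)\tau/(2m)$. Theorem 3.2 improves this when $\tau>4/m$, and Theorem 3.1 shows that, for every $\tau$, the new bound is within $1/(2m)$ of the best possible one. The exact boundary for general fixed $m$ remains open.
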